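# Testing Impossible Worlds: How Probability Brings Back Logical Omniscience

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Pucella avoid logical omniscience by putting a probability on impossible worlds, and they suggest removing clearly impossible worlds by simple tests. We ask how much omniscience returns if every simple test is merely *likely* to be passed. Our tests adaptively look up the truth values of $q\ge 3$ propositional formulas at a world, and reject only on seeing the truth table of a single connective violated. If each test rejects with probability at most $\epsilon$, then the worst-case shortfall from 1 in the probability of a tautology of length at most $n$ is $\Theta(\min\{1,\epsilon(1+n/2^q)\})$. The length of its proofs plays no role. With $2\log n+O(\log(1/\epsilon))$ questions, the probabilities of all formulas of length at most $n$ are within $O(\epsilon)$ of a single classical probability. Finally, for a polynomial-time agent who must accept any satisfiable formula of length $n$ as known, the best achievable $\epsilon$ is $\Theta(\min\{1,2^q/\log\log n\})$. The lower bound here assumes that 3SAT has no randomized subexponential-time algorithms.

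## 1 Introduction

An agent who assigns probabilities to possible worlds is certain of every tautology. A familiar remedy is to let her assign probability to *impossible worlds*, where truth values need not obey logic. Halpern and Pucella (2007) observe that the remedy is drastic: the probabilities of formulas can then be arbitrary numbers in $[0,1]$. When they turn to the construction of models, they propose that an agent screens her worlds with a simple test, and recognizes more of them as impossible when the test is given more resources. They do not combine the two ideas. What does such testing do to the agent's probabilities?

If every world must pass every test, little room is left. A world in which no single connective is evaluated wrongly is an ordinary truth assignment; Bjerring (2013) develops an impossibility result of this kind. Probability seems to offer a way out. Each world may contain mistakes, provided that they are so well scattered that no short inspection is likely to find one.

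We determine how much room this leaves. Call a structure $(q,\epsilon)$-*careful* if no test that asks $q$ questions finds a violated truth table with probability more than $\epsilon$. For propositional formulas and $q\geq3$, we show the following.

- In a careful structure, a tautology of length $n$ has probability at least $1-O(\epsilon(1+n/2^q))$. This is optimal up to the constant. Each further question doubles the length up to which the agent is nearly omniscient.
- Over a finite vocabulary, the same error bound holds for the distance to one classical probability, with the size of the vocabulary added to $n$. With $2\log n+O(\log(1/\epsilon))$ questions, no bound on the vocabulary is needed.
- A polynomial-time agent who is told a satisfiable formula of length $n$ can make it true in all her worlds while remaining $(q,O(2^q/\log\log n))$-careful. Under a standard hardness assumption, this too is optimal.

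The closest earlier work is the game of Pudlák and Buss (1995), in which a Prover questions an Adversary who claims that a tautology is false. They show that the number of questions needed is proportional to the logarithm of the number of steps in a shortest Frege proof. So if $O(\log n)$ questions always sufficed to expose *every* world that falsifies a tautology, we would have NP = coNP. We show that $\log n+O(1)$ questions always suffice to expose *most* such worlds, under any distribution.

Krajíček's (2023) pseudo-solutions are an algebraic analogue of careful structures, aimed at lower bounds and at the regime where $\epsilon$ is close to 1. Khaniki, Pich, and Sokolov (2026) study efficiently computable Adversaries. Farah (1998) studies approximate homomorphisms of Boolean algebras, where equivalent formulas are identified from the start. Other work on bounded credences limits the depth of reasoning (Baldi and Hosni 2022), or imposes local constraints on the numbers and lets errors accumulate along a derivation (Dragonevskiy 2026). Our bounds do not require the tautology to have a short derivation.

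We use linearity testing (Blum, Luby, and Rubinfeld 1993) and the tensor test of Arora et al. (1998). Combined directly with the Pudlák–Buss game, these give $O(\log n)$ questions, although we have not seen this stated. Getting $\log n+O(1)$ requires every identity used by the test to have a tree-like derivation of linear size. We achieve this by repeatedly compressing a list of conjunctions. The idea of shrinking an instance while the other parameters grow is familiar from linear-time proof systems, such as that of Ron-Zewi and Rothblum (2022).

## 2 Impossible Worlds and Tests

### 2.1 Impossible Worlds: A Review

There is a primitive proposition $p_s$ for each binary string $s$. *Formulas* are built from these using $\neg$ and $\wedge$. In the *length* $|\varphi|$, each connective counts 1 and each occurrence of $p_s$ counts $1+|s|$. Up to a constant factor, this is the length of $\varphi$ as a string. Logarithms are to base 2.

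We identify a *world* with an arbitrary function $w$ from formulas to $\{0,1\}$. A *structure* is a KD45$^-$ probabilistic impossible-worlds structure in the sense of Halpern and Pucella. All that we need from it is a nonempty set $W'$ of worlds that the agent considers possible, and a discrete probability distribution $\mu$ on $W'$. The agent knows $\varphi$, written $K\varphi$, if $w(\varphi)=1$ for all $w\in W'$. Her probability for $\varphi$ is
$$\ell(\varphi)=\mu\{w\in W':w(\varphi)=1\}.$$

### 2.2 Tests

A *slip* of $w$ is a formula $\neg\alpha$ with $w(\neg\alpha)=w(\alpha)$, or a formula $\alpha\wedge\beta$ with $w(\alpha\wedge\beta)\ne w(\alpha)w(\beta)$. Note that leaving both $\alpha$ and $\neg\alpha$ false counts as a slip. We treat worlds as attempts at complete descriptions.

A *$q$-test* is a deterministic decision tree of depth at most $q$ whose nodes ask for the values of formulas. It may reject at a leaf only if the answers on the path *exhibit* a slip: they include the values of a formula and of its immediate subformulas, and these violate the truth table.

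A structure is $(q,\epsilon)$-*careful* if every $q$-test rejects a set of worlds of probability at most $\epsilon$. By averaging, the same bound then holds for randomized $q$-tests, that is, for distributions over $q$-tests.

**Lemma 2.1:**

(a) *If $Q\ge q\ge3$, then a $(q,\epsilon)$-careful structure is $(Q,2^{Q-q+3}\epsilon)$-careful.*

(b) *In a family of worlds no two of which share a slip, a $q$-test rejects at most $2^q$ members.*

*Proof.* For (a), cut a $Q$-test at depth $Q-q+3$. This leaves at most $2^{Q-q+3}$ subtrees, counting earlier leaves, each of depth at most $q-3$. Turn each into a $q$-test by verifying, at each rejecting leaf, the slip exhibited there. This takes at most three more questions. Every world rejected by the original test is rejected by one of these. For (b), each rejecting leaf is reached by at most one member. ∎

## 3 The Power of Tests

We now associate a truth assignment with every world, and show that a disagreement between the two can be exposed quickly. Throughout this section, $w$ is the world being tested, and all implied constants are absolute.

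Let $p$ be the primitive proposition with empty index. We abbreviate $p\wedge\neg p$ by $\bot$, $\neg\bot$ by $\top$, $\neg(\alpha\wedge\beta)\wedge\neg(\neg\alpha\wedge\neg\beta)$ by $\alpha\oplus\beta$, and $\neg(\alpha\oplus\beta)$ by $\alpha\equiv\beta$. Inside formulas, the bits 0 and 1 stand for $\bot$ and $\top$.

### 3.1 Derivations and Checks

Fix a constant $c_0$ large enough for the finitely many patterns used below. A *step* is a substitution instance of a valid inference, possibly without premises, of total length at most $c_0$. A *derivation* is a tree of steps whose leaves have no premises. Its *size* is the number of steps. The next lemma is due in essence to Pudlák and Buss. We include a proof because the coefficient of $\log s$ matters.

**Lemma 3.1:** *If $E$ has a derivation of size $s$, then some test with $\log s+O(1)$ questions rejects every world with $w(E)=0$.*

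*Proof.* Suppose first that an instance of a valid inference of bounded length has true premises and a false conclusion at $w$. Ask for the instances of all subformulas of the inference. The answers exhibit a slip, since otherwise they would give a truth assignment refuting the inference.

Now carry out the derivation in postorder, keeping the conclusions not yet used on a stack. Let $Z_k$ be the left-bracketed conjunction of $\top$ and the entries of the stack after $k$ steps. In the sequence $Z_0,\dots,Z_s,E$, each formula follows from its predecessor by an instance of a valid inference of bounded length, because the untouched part of the stack can be substituted for one letter. If $Z_0=\top$ is false, we find a slip at once. Otherwise, binary search finds a true member followed by a false one, and the first paragraph applies. ∎

A *check of cost $s$* is a formula $E=F(\alpha_1,\dots,\alpha_k)$ that has a derivation of size at most $s$, where the pattern $F$ has length at most $c_0$. We run it by asking for $\alpha_1,\dots,\alpha_k$. It *fails* if $F$ is false under the answers. In that case, asking for the instances of the subformulas of $F$ either exhibits a slip or shows that $w(E)=0$.

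Thus, running a check takes $O(1)$ questions, and a failed check of cost $s$ leads to rejection after $\log s+O(1)$ more. Our tests run checks until the first failure, so they pay the latter price only once.

### 3.2 Sums and Links

Let $X=(X_1,\dots,X_m)$ be a list of formulas, and write $\#X=m$. For $r\in\mathbb F_2^m$ with support $i_1<\dots<i_k$, define the *sum*
$$r\cdot X=(\cdots((\bot\oplus X_{i_1})\oplus X_{i_2})\cdots)\oplus X_{i_k}.$$
Let $r_{\le j}$ be $r$ with all coordinates after the $j$th set to 0. We call the formulas $r_{\le j}\cdot X$ *partial sums*. When an identity between sums is used as a check, the sums are the formulas that we ask for.

The identity
$$\mathrm{Lin}(r,r'):\qquad (r+r')\cdot X\equiv (r\cdot X)\oplus(r'\cdot X)$$
has a derivation of size $m+1$: derive $\mathrm{Lin}(r_{\le j},r'_{\le j})$ for $j=0,\dots,m$ in turn. If $r'$ vanishes before an interval $I$ and both vectors vanish after it, then size $|I|+1$ suffices. We can start just before $I$, with a line of the form $U\equiv U\oplus\bot$.

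Let $d(X)\in\mathbb F_2^m$ be the lexicographically first vector that minimizes
$$\zeta=\Pr_r[\,w(r\cdot X)\neq\langle r,d(X)\rangle\,].$$
This vector is used only in the analysis. By the linearity testing theorem of Bellare et al. (1996), the check $\mathrm{Lin}(r',r'')$ fails with probability at least $\zeta$ when $r',r''$ are uniform and independent.

To *confirm* a sum $r\cdot X$, run $\mathrm{Lin}(r',r'')$ and $\mathrm{Lin}(r,r')$ for such $r',r''$. If $w(r\cdot X)\ne\langle r,d(X)\rangle$, the second check fails with probability at least $1-2\zeta$. So confirmation then fails with probability at least $\max\{\zeta,1-2\zeta\}\ge1/3$.

A list $Y$ is *linked* to $X$ *at cost $s$* by the affine map $x\mapsto Lx+e$ if $s>\max\{\#X,\#Y\}$ and, for every $r$, the identity
$$r\cdot Y\equiv\big((L^{\mathsf T}r)\cdot X\big)\oplus\langle r,e\rangle\tag{1}$$
has a derivation of size at most $s$. The link *holds* at $w$ if $d(Y)=Ld(X)+e$. To *probe* the link, choose $r$ uniformly, run (1), and confirm both sums.

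**Lemma 3.2:** *A probe consists of $O(1)$ checks of cost at most $s$. If the link does not hold, then one of them fails with probability at least $1/6$.*

*Proof.* With probability $1/2$, we have $\langle r,d(Y)\rangle\ne\langle L^{\mathsf T}r,d(X)\rangle+\langle r,e\rangle$. In that case, either (1) fails or $w$ gives one of the two sums a value different from the corresponding inner product. The latter is detected with probability at least $1/3$. ∎

A sublist of $X$, taken in order, is linked to $X$ by the coordinate projection at cost $\#X+1$, since the two sums in (1) are the same formula. We need three other kinds of link.

**Lemma 3.3:** *Suppose that $X$ and $Y$ are cut into equally many nonempty consecutive blocks, and that each block of $Y$ has at most $t$ entries. Suppose that for each entry $Y_k$ there is a vector $v_k$, supported on the corresponding block $I$ of $X$, such that $Y_k\equiv v_k\cdot X$ has a derivation of size $O(|I|)$. Then $Y$ is linked to $X$ by $x\mapsto(\langle v_k,x\rangle)_k$ at cost $O(t\,\#X)$.*

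*Proof.* We derive $r_{\le k}\cdot Y\equiv(\sum_{i\le k}r_iv_i)\cdot X$ for increasing $k$. When $r_k=1$, use the previous line, the identity $Y_k\equiv v_k\cdot X$, and $\mathrm{Lin}(\sum_{i<k}r_iv_i,v_k)$. The vector $v_k$ vanishes before the current block $I$, and both vectors vanish after it. So this entry contributes $O(|I|)$ steps. ∎

For the next lemma, let $V$ be a finite set of primitive propositions, listed in lexicographic order of their indices. Let $\varphi$ be a formula over $V$, and put $n=|\varphi|+|V|$. Number the nodes of the parse tree of $\varphi$ in postorder, and let $N=(\theta_1,\dots,\theta_m)$ list the subformulas at these nodes. Let $\Lambda$ be the sublist of leaves.

**Lemma 3.4:**

(a) *Let $Y$ be indexed, in increasing order, by a set of inner nodes. Suppose that for each index $k$ there is a child $k'$ of $k$ such that $Y_k$ is $\theta_{k'}$ or $\neg\theta_{k'}$, and put $e_k=0$ or $1$ accordingly. Then $Y$ is linked to $N$ by $x\mapsto(x_{k'}+e_k)_k$ at cost $O(n)$.*

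(b) *$\Lambda$ is linked to $V$ at cost $O(n)$ by the map that gives each leaf the value of its primitive proposition.*

*Proof.* (a) Fix $r$. Let $S_k$ and $T_k$ be the partial sums of $(L^{\mathsf T}r)\cdot N$ and of $r\cdot Y$ over the nodes up to $k$. If the subtree at $k$ consists of the nodes $a+1,\dots,k$, let $E_k$ be
$$(S_a\oplus S_{k-1})\oplus(T_a\oplus T_k)\equiv b_k,$$
where the bit $b_k$ is the sum of $r_ie_i$ over the indices of $Y$ in that subtree.

At a leaf, $a=k-1$ and $T_k=T_{k-1}$, so $E_k$ takes one step. Suppose that $k$ has children $l$ and $k-1$. Modulo 2, the left sides of $E_l$, $E_{k-1}$, and $E_k$ add up to
$$(S_{l-1}\oplus S_l)\oplus(S_{k-2}\oplus S_{k-1})\oplus(T_{k-1}\oplus T_k).$$
In each pair, the second formula is the first with at most one term appended. So the expression reduces to $\theta_{k'}\oplus Y_k$, and hence to $e_k$, if $k$ is in the support of $r$. Otherwise it reduces to 0. Thus, $E_k$ follows from $E_l$ and $E_{k-1}$ in one step. A node with one child is handled in the same way, without the first pair.

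The root is not a child, so $S_{m-1}=S_m$, and $E_m$ yields (1). Each $E_k$ is used once, so the size is $O(m)$.

(b) Fix $r$, and call the leaves in its support *selected*. For a binary string $s$, let $G_s$ be the sum, from left to right, of the selected leaves whose index begins with $s$, and let $n_s$ be their number. Let $H_s$ be the sum of those whose index is exactly $s$. Going through the terms in order, we derive in $O(1+n_s)$ steps both
$$G_s\equiv H_s\oplus(G_{s0}\oplus G_{s1})$$
and one of $H_s\equiv p_s$ and $H_s\equiv\bot$, according to the parity of the number of terms of $H_s$.

The strings that begin with $s$ form an interval in the lexicographic order. Let $R_s^-$ and $R_s^+$ be the partial sums of $(L^{\mathsf T}r)\cdot V$ just before this interval and at its end. Then $R^-_{s0}$ is $R_s^-\oplus p_s$ or $R_s^-$, according to the same parity. Also, $R_{s1}^-=R_{s0}^+$ and $R_{s1}^+=R_s^+$.

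We derive $G_s\equiv R_s^-\oplus R_s^+$ recursively. If $n_s=0$, it is a step without premises. Otherwise, it follows in one step from the two identities above and the same statement for $s0$ and $s1$. The empty string gives (1). The total size is $O(1+\sum_sn_s)$. A leaf $p_s$ contributes at most $1+|s|$ to this sum, so the size is $O(|\varphi|)$. ∎

### 3.3 Conjunctions

For lists $A$ and $B$ with the same number of entries, let $A\wedge B$ be the list $(A_k\wedge B_k)_k$. Call $(A,B)$ *bad* at $w$ if $d(A\wedge B)_k\ne d(A)_k\,d(B)_k$ for some $k$.

**Proposition 3.5:** *If $A$ and $B$ have $m\ge1$ entries and $0<\delta\le1/2$, then some randomized test with $\log m+O(\log(1/\delta))$ questions rejects, with probability at least $1-\delta$, each world at which $(A,B)$ is bad.*

*Proof.* The test proceeds in rounds. We first describe one round, with integer parameters $t$ and $h$.

Cut $\{1,\dots,m\}$ into $\lceil m/h\rceil$ consecutive blocks of size at most $h$. Let $P$ list the formulas $A_k\wedge B_l$ with $k$ and $l$ in the same block, in lexicographic order of $(k,l)$. Then $\#P\le mh$, and $A\wedge B$ is a sublist of $P$. If the vectors $\alpha,\beta$ are supported on a block $I$, then
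$$(\alpha\cdot A)\wedge(\beta\cdot B)\equiv(\alpha\otimes\beta)\cdot P\tag{2}$$
has a derivation of size $O(|I|^2)$. To see this, go through the pairs $(k,l)\in I^2$ with $\alpha_k=1$ in order. For each, derive that the partial sum of the right side through $(k,l)$ is equivalent to
$$\big((\alpha_{\le k-1}\cdot A)\wedge(\beta\cdot B)\big)\oplus\big(A_k\wedge(\beta_{\le l}\cdot B)\big).$$
Advancing $l$, starting a row, and finishing a row each take one step.

Suppose that $(A,B)$ is bad and that the sublist link from $A\wedge B$ to $P$ holds. Then for some block $I$ the matrix $D=(d(P)_{kl}+d(A)_kd(B)_l)_{k,l\in I}$ is nonzero. For independent uniform $\alpha,\beta$ supported on $I$, we have $\alpha^{\mathsf T}D\beta=1$ with probability at least $1/4$. This event says that
$$\langle\alpha\otimes\beta,d(P)\rangle\neq\langle\alpha,d(A)\rangle\,\langle\beta,d(B)\rangle.\tag{3}$$

The round begins by probing the sublist link $t$ times. There are then two cases.

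- If $m\le h$, there is one block, and this is the last round. Repeat the following $t$ times: choose $\alpha,\beta$ uniformly, run (2), and confirm its three sums. When (3) holds, some check fails with probability at least $1/3$.
- If $m>h$, choose $t$ independent uniform pairs $(\alpha,\beta)$ for each block. Let $A'$ and $B'$ list the resulting sums $\alpha\cdot A$ and $\beta\cdot B$, block by block. These lists have at most $2tm/h$ entries. By Lemma 3.3 and (2), $A'$ is linked to $A$, $B'$ to $B$, and $A'\wedge B'$ to $P$. Probe each of these links $t$ times, and go on to the next round with $(A',B')$. If all three links hold and some chosen pair satisfies (3), then $(A',B')$ is bad.

In either case, the checks have cost $O(tmh)$, and running them takes at most $at$ questions, where $a$ is an absolute integer constant. If the round starts with a bad pair, then it produces a failed check or passes a bad pair to the next round, except with probability at most $(5/6)^t+(11/12)^t\le2\cdot2^{-t/8}$.

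Now let $\lambda=\lceil\log(1/\delta)\rceil$. In round $j=1,2,\dots$, use
$$t_j=8(\lambda+j+1),\qquad h_j=2^{(a+2)t_j}.$$
The total error is at most $\sum_j2^{-\lambda-j}\le\delta$.

It remains to count questions. Let $m_j$ be the number of entries at the start of round $j$, and put $\sigma_j=\sum_{i<j}t_i$. Since $2t\le2^t$, we have
$$\log m_j\le\log m-(a+1)\sigma_j.$$
In particular, the process stops. If it stops in round $j$, then the number of questions, including those that follow a failed check, is at most
$$a\sigma_j+at_j+\log(t_jm_jh_j)+O(1)\ \le\ \log m-\sigma_j+(2a+3)t_j+O(1).$$
As $\sigma_j\ge4j(j-1)$ and $t_j=O(\lambda+j)$, this is $\log m+O(\lambda)$, uniformly in $j$. ∎

### 3.4 Decoding a World

For a finite set $V$ of primitive propositions, let $u_{w,V}$ be the vector $d(V)$, viewed as a truth assignment on $V$ and extended classically to formulas over $V$.

**Theorem 3.6:** *There is an absolute constant $c$ with the following property. For every finite $V$, every formula $\varphi$ over $V$, and $0<\delta\le1/2$, some randomized test with at most*
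$$\log(|\varphi|+|V|)+c\log(1/\delta)$$
*questions rejects, with probability at least $1-\delta$, each world $w$ such that $w(\varphi)\ne u_{w,V}(\varphi)$.*

*Proof.* We use the notation of Lemma 3.4. Let $\Gamma$ and $A\wedge B$ be the sublists of $N$ consisting of the negations and of the conjunctions. We have seven links of cost $O(n)$:

- $\Lambda$, $\Gamma$, and $A\wedge B$ are linked to $N$ as sublists;
- $\Gamma$, $A$, and $B$ are linked to $N$ by Lemma 3.4(a);
- $\Lambda$ is linked to $V$ by Lemma 3.4(b).

Probe each link $O(\log(1/\delta))$ times. Confirm, equally often, the sum $\bot\oplus\varphi$ that selects the last entry of $N$. Run the check $(\bot\oplus\varphi)\equiv\varphi$, asking for its two sides. If nothing has failed and $A$ is nonempty, run the test of Proposition 3.5 on $(A,B)$. The number of questions is as claimed.

Put $x=d(N)$. Suppose that all seven links hold, that $w(\varphi)=w(\bot\oplus\varphi)=x_m$, and that $(A,B)$ is not bad. Then $x$ agrees with $u_{w,V}$ at the leaves and obeys the truth table at every inner node. Hence $w(\varphi)=x_m=u_{w,V}(\varphi)$.

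So if $w(\varphi)\ne u_{w,V}(\varphi)$, one of these conditions is violated. None of them depends on the random choices of the test. The part of the test that examines the violated condition rejects with probability at least $1-\delta$. ∎

The test does not search for a proof of $\varphi$. It only builds the lists and derivations described above, which takes time polynomial in $n$ and $\log(1/\delta)$ if repeated subformulas are shared. Without sharing, its questions can be much longer.

## 4 Consequences for Probability

For a probability $\nu$ on truth assignments, let $\nu(\varphi)$ be the probability that $\varphi$ is true. Halpern and Pucella's probabilistic awareness structures assign probabilities in this classical way. The next result shows that, on short formulas, careful impossible-worlds structures can do little else.

**Theorem 4.1:** *Suppose that a structure is $(q,\epsilon)$-careful, where $q\ge3$, and let $V$ be finite. There is a probability $\nu$ on the truth assignments to $V$ such that the following hold for every formula $\varphi$ over $V$, with $n=|\varphi|+|V|$.*

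(a) *If $0<\delta\le1/2$ and $q\ge\log n+c\log(1/\delta)$, then $|\ell(\varphi)-\nu(\varphi)|\le\epsilon/(1-\delta)$.*

(b) *In all cases, $|\ell(\varphi)-\nu(\varphi)|=O(\epsilon(1+n/2^q))$.*

*Proof.* Let $\nu$ be the distribution of $u_{w,V}$ when $w$ is drawn from $\mu$. Under the hypothesis of (a), the test of Theorem 3.6 rejects with overall probability at most $\epsilon$. Therefore
$$\mu\{w:w(\varphi)\ne u_{w,V}(\varphi)\}\le\epsilon/(1-\delta),\tag{4}$$
which proves (a). For (b), apply Lemma 2.1(a) with $Q=\max\{q,\lceil\log n+c\rceil\}$, and then use (a) with $\delta=1/2$. ∎

**Corollary 4.2:** *Let $n\ge7$, $q\ge3$, and $0<\epsilon\le1$. The supremum of $1-\ell(\varphi)$, over all $(q,\epsilon)$-careful structures and all tautologies $\varphi$ of length at most $n$, is*
$$\Theta\big(\min\{1,\ \epsilon(1+n/2^q)\}\big).$$

*Proof.* For the upper bound, apply Theorem 4.1(b) to the primitive propositions of $\varphi$.

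For the lower bound, let $k$ be the largest even number with $k\le n-5$, so that $k\ge n/4$. Let $\varphi=\neg^k\top$. For $1\le i\le k$, define $w_i$ by evaluating formulas bottom-up from a fixed truth assignment, except that the value computed for $\neg^i\top$ is reversed. Then $w_i(\varphi)=0$, and $\neg^i\top$ is the only slip of $w_i$.

Divide probability $\min\{1,\epsilon\max\{1,k/2^q\}\}$ equally among these worlds, and give the rest to a world without slips. By Lemma 2.1(b), a $q$-test rejects at most a fraction $\min\{1,2^q/k\}$ of the $w_i$. So the structure is $(q,\epsilon)$-careful. ∎

Carefulness also constrains knowledge. Halpern and Pucella's axiom $DC$ implies that what an agent knows is consistent. It is sound if she considers at least one genuinely possible world, but not in KD45$^-$ structures. Its short propositional instances return even if all her worlds are impossible and a test may reject 99% of them.

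**Corollary 4.3:** *For each $\epsilon\in[0,1)$ there is a constant $c_\epsilon$ such that, if $\varphi_1,\dots,\varphi_k$ are jointly inconsistent and have total length at most $2^{q-c_\epsilon}$, then $\neg(K\varphi_1\wedge\dots\wedge K\varphi_k)$ holds in every $(q,\epsilon)$-careful structure.*

*Proof.* Suppose that every $\varphi_i$ is known. Let $\psi_i$ be the left-bracketed conjunction of the first $i$ of them. Ask for $\psi_k$. If it is false, binary search finds $i$ with $\psi_{i-1}$ true and $\psi_i$ false, so that $\psi_i$ is a slip. If it is true, run the test of Theorem 3.6 for $\psi_k$ and its primitive propositions, with $\delta=(1-\epsilon)/2$. Every world in $W'$ is rejected with probability at least $1-\delta>\epsilon$. For large enough $c_\epsilon$, at most $q$ questions are asked, which contradicts carefulness. ∎

The formulas of length at most $n$ together involve exponentially many primitive propositions, so Theorem 4.1 does not handle them all at once with $O(\log n)$ questions. To do so, we use the direct product theorem of Dinur and Steurer (2014), in the form given by Dinur and Golubev (2019, Theorem 2.5):

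> Let $Z$ be finite and $f:Z^k\to\{0,1\}^k$. Choose $z\in Z^k$ uniformly. Obtain $z'$ by keeping each coordinate independently with probability $3/4$ and resampling the others. If $f(z)$ and $f(z')$ agree on all the kept coordinates with probability at least $1-\rho$, then there are $g_i:Z\to\{0,1\}$ such that $f(z)=(g_1(z_1),\dots,g_k(z_k))$ with probability $1-O(\rho)$. The implied constant is absolute.

**Theorem 4.4:** *There is an absolute constant $C$ with the following property. If $0<\epsilon\le1/2$ and $q\ge2\log n+C\log(1/\epsilon)$, then for every $(q,\epsilon)$-careful structure there is a probability $\nu$ on truth assignments such that $|\ell(\varphi)-\nu(\varphi)|\le C\epsilon$ whenever $|\varphi|\le n$.*

*Proof.* Put $k=\lceil n/\epsilon\rceil$. Suppose that $U\subseteq V$, that $|V|\le2kn$, and that $\varphi$ is a formula over $V$ with $|\varphi|\le n$. For large enough $C$, inequality (4) and a probe of the sublist link from $U$ to $V$ give
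$$\mu\{w:w(\varphi)\neq u_{w,V}(\varphi)\}\le2\epsilon,\qquad \mu\{w:u_{w,U}\ne u_{w,V}|_U\}\le6\epsilon.\tag{5}$$

There are finitely many formulas of length at most $n$. By the minimax theorem and continuity, it suffices to find, for each distribution $\mathcal D$ on them with rational weights, some $\nu$ with $\mathbb E_{\varphi\sim\mathcal D}|\ell(\varphi)-\nu(\varphi)|=O(\epsilon)$.

Draw $w$ from $\mu$ and $\varphi_1,\dots,\varphi_k$ from $\mathcal D$, all independently. Let $V$ be the set of primitive propositions in these formulas. Choose $x_i$ uniformly among the primitive propositions of $\varphi_i$. The distribution of $x_i$ is the image of the uniform distribution on some finite set $Z$ under some map $\xi$. Choose $z_i$ uniformly in $\xi^{-1}(x_i)$. Then $z=(z_1,\dots,z_k)$ is uniform in $Z^k$.

Define $f_w(z)=(u_{w,U(z)}(\xi(z_i)))_{i\le k}$, where $U(z)=\{\xi(z_1),\dots,\xi(z_k)\}$. For any $z$ and $z'$, apply (5) to $U(z)$ and $U(z')$ inside their union. It shows that $f_w(z)$ and $f_w(z')$ agree wherever $z$ and $z'$ do, except for a set of worlds of probability at most $12\epsilon$. Apply the direct product theorem to each $f_w$, average over $w$, and use (5) for $U(z)\subseteq V$. We obtain functions $g_{w,i}$ such that
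$$\Pr[\,g_{w,i}(z_i)\ne u_{w,V}(x_i)\text{ for some }i\,]=O(\epsilon).\tag{6}$$

Let $v_i$ be the random truth assignment that gives each primitive proposition $x$ the value of $g_{w,i}$ at a fresh uniform element of $\xi^{-1}(x)$, or 0 if that set is empty. Condition on $w$ and $\varphi_1,\dots,\varphi_k$. Let $s_i$ be the conditional probability that $v_i$ and $u_{w,V}$ differ on some primitive proposition of $\varphi_i$.

The $k$ events in (6) are conditionally independent, and the $i$th has probability at least $s_i/n$. If $\sum_is_i\ge n$, one of them therefore occurs with conditional probability at least $1-1/e$. By (6), $\Pr[\sum_is_i\ge n]=O(\epsilon)$, and so
$$\mathbb E\Big[\frac1k\sum_is_i\Big]\le\frac nk+O(\epsilon)=O(\epsilon).$$

Fix $i$ with $\mathbb E\,s_i=O(\epsilon)$. By (5), $\Pr[w(\varphi_i)\ne v_i(\varphi_i)]=O(\epsilon)$. The pair $(w,v_i)$ is independent of $\varphi_i$, so the distribution of $v_i$ is the required $\nu$. ∎

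## 5 Computational Issues

An agent with no information can be perfectly careful at no cost, by using a single truth assignment. The difficulty arises when her worlds must satisfy something that she has been told. Following Halpern and Pucella, we let her describe her worlds implicitly.

A *builder* is a polynomial-time algorithm that takes a formula $\psi$, a bit string $y$ of a prescribed length polynomial in $|\psi|$, and a formula $\theta$, and returns a truth value $w_{\psi,y}(\theta)$. We require that $w_{\psi,y}(\psi)=1$ for all $y$ whenever $\psi$ is satisfiable. Choosing $y$ uniformly gives a structure $M_\psi$ on the worlds $w_{\psi,y}$. Thus, $K\psi$ holds in $M_\psi$ if $\psi$ is satisfiable.

**Theorem 5.1:**

(a) *There is a builder such that $M_\psi$ is $(q,\,2^{q+1}/\log\log n)$-careful for all $q$ and all satisfiable $\psi$ of length $n\ge4$.*

(b) *Assume that, for some $\eta>0$, 3SAT on inputs of length $v$ has no bounded-error randomized algorithm that runs in time $2^{O(v^\eta)}$. Then there is $\kappa>0$ such that, for every builder, there are infinitely many satisfiable $\psi$ for which $M_\psi$ is not $(q,\,\kappa\min\{1,2^q/\log\log|\psi|\})$-careful for any $q\ge3$.*

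*Proof.* (a) Let $k=\lfloor\log\log n\rfloor$. The *level* of a subformula of $\psi$ is the least depth at which it occurs. At most $2^{k+1}\le2\log n$ subformulas have level at most $k$. By trying at most $n^2$ possibilities, find values for them that make $\psi$ true and obey the truth table at every subformula of level less than $k$. Such values exist if $\psi$ is satisfiable.

For $0\le j\le k$, let $w_j$ use these values on the subformulas of level at most $j$. It makes all other primitive propositions false, and evaluates all other formulas bottom-up. Then $w_j(\psi)=1$.

The immediate subformulas of a formula of level less than $j$ have level at most $j$. Hence every slip of $w_j$ has level exactly $j$, and no two of these worlds share a slip. Let $y$ select uniformly among the first $k'$ of them, where $k'$ is the largest power of 2 with $k'\le k+1$. Since $k'\ge\frac12\log\log n$, Lemma 2.1(b) gives the result.

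(b) By the PCP theorem (Arora et al. 1998), there are $\gamma>0$ and a polynomial-time map from 3CNF formulas $F$ to lists of 3-clauses with the following property. If $F$ is satisfiable, so is the list. If it is not, every truth assignment falsifies at least a fraction $\gamma$ of the clauses.

Given $F$ of length $v$, let $G$ be a balanced conjunction of these clauses. Put $\psi=G\wedge\neg^{2b}\top$, where $b=2^{\lceil v^\eta\rceil}$. Then $n=|\psi|$ satisfies $2^{v^\eta}\le n\le2^{O(v^\eta)}$, and each clause lies at depth $O(\log v)=O(\log\log n)$ in $\psi$.

Consider the following randomized test $T$. Choose a clause uniformly and ask for its subformulas, rejecting if a slip appears. If the clause is false and $\psi$ is true, use binary search on the path between them to find a true conjunction with a false conjunct, and reject. This takes at most $Q$ questions, where $2^Q\le C_1\log\log n$ and $C_1\ge1$ depends only on $\eta$.

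If $F$ is unsatisfiable, the values that a world gives the primitive propositions falsify at least a fraction $\gamma$ of the clauses. So $T$ rejects each world that makes $\psi$ true with probability at least $\gamma$.

Put $\kappa=\gamma/(16C_1)$, and suppose that $M_\psi$ is $(q,\kappa\min\{1,2^q/\log\log n\})$-careful for some $q\ge3$. If $q\ge Q$, then $T$ rejects with probability at most $\kappa$. If $q<Q$, then by Lemma 2.1(a) it rejects with probability at most $8C_1\kappa$. Both are at most $\gamma/2$.

Suppose that this held for all but finitely many satisfiable $\psi$. Choose $y$ at random, and consider the event that $w_{\psi,y}(\psi)=0$ or $T$ rejects $w_{\psi,y}$. Its probability is at least $\gamma$ if $F$ is unsatisfiable, and at most $\gamma/2$ if $F$ is satisfiable and sufficiently long. A constant number of trials would then decide 3SAT in time $n^{O(1)}=2^{O(v^\eta)}$, contrary to the assumption. ∎

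The assumption in (b) follows from the randomized exponential time hypothesis. Under it, the threshold lies at $\log\log\log n$ questions, up to an additive constant. With $j$ fewer questions, a builder can keep the rejection probability at $O(2^{-j})$. At the threshold, no builder can always keep it at most $\kappa$.

## 6 Conclusion

Making mistakes hard to find leaves an agent much less freedom than making them possible. If her worlds usually survive about $\log n$ questions, she is nearly certain of every tautology of length $n$, whether or not it has a short proof. If she must construct her worlds in polynomial time then, under the assumption of Theorem 5.1, about $\log\log\log n$ questions are already enough to expose a constant fraction of them in the worst case.

These results concern worlds that are meant to be complete. They do not apply if a world may leave both a formula and its negation false without penalty, which is how Halpern and Pucella represent unawareness and unfinished computation. This gives a quantitative reason to allow such gaps when modeling an agent who is both careful and resource-bounded. We do not know whether the coefficient 2 in Theorem 4.4 is necessary.

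## References

Arora, S., C. Lund, R. Motwani, M. Sudan, and M. Szegedy (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM 45*(3).

Baldi, P. and H. Hosni (2022). A logic-based tractable approximation of probability. arXiv:2205.03198.

Bellare, M., D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan (1996). Linearity testing in characteristic two. *IEEE Transactions on Information Theory 42*(6).

Bjerring, J. C. (2013). Impossible worlds and logical omniscience: an impossibility result. *Synthese 190*(13).

Blum, M., M. Luby, and R. Rubinfeld (1993). Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences 47*(3).

Dinur, I. and K. Golubev (2019). Direct sum testing: the general case. arXiv:1904.12747.

Dinur, I. and D. Steurer (2014). Direct product testing. In *Proc. CCC 2014*.

Dragonevskiy, D. (2026). Understanding as no-arbitrage: bounded Dutch books as a definition and training objective for language models. arXiv:2609.39341.

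Farah, I. (1998). Approximate homomorphisms. *Combinatorica 18*(3).

Halpern, J. Y. and R. Pucella (2007). Dealing with logical omniscience: expressiveness and pragmatics. arXiv:cs/0702011.

Khaniki, E., J. Pich, and D. Sokolov (2026). Efficient adversaries. In *Proc. CCC 2026*. arXiv:2611.37552.

Krajíček, J. (2023). Extended Nullstellensatz proof systems. arXiv:2301.10617.

Pudlák, P. and S. R. Buss (1995). How to lie without being (easily) convicted and the lengths of proofs in propositional calculus. In *Proc. CSL '94*, LNCS 933.

Ron-Zewi, N. and R. D. Rothblum (2022). Proving as fast as computing: succinct arguments with constant prover overhead. In *Proc. STOC 2022*.
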